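# Learning Binary Relations With Few Costly Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line prediction of an $n\times m$ binary relation with $k$ row types when one kind of mistake, the miss, is far more costly than the other, the false alarm. We give a weighted voting algorithm that, on every sufficiently large matrix, holds the false alarms to $\epsilon nm$ while making only $O(k^2/\epsilon)$ misses. This number does not grow with the matrix. More generally, with a budget of $b\le n/16$ misses the optimal number of false alarms is $\Theta(k^2nm/b+kn)$, once $b$ exceeds a slightly superpolynomial function of $k$. For smaller $b$ we determine it within a factor $k^{o(1)}$. The lower bounds come from Ruzsa–Szemerédi graphs.

For non-pure relations we show that noise $\alpha$ acts by changing $k$ to $kb/(b-\alpha)$. For budgets proportional to $n$ we show that the tradeoff is a staircase, with a step at each multiple of $n$. We also give a polynomial-time algorithm with a weaker tradeoff.

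**Keywords:** on-line learning, binary relation, asymmetric loss, abstention, weighted majority voting, induced matching

## 1. Introduction

In this paper we ask how few mistakes of one kind a learner of binary relations can make if it accepts more mistakes of the other kind. We use the model of Goldman, Rivest and Schapire (1993). The target is an $n\times m$ matrix $M$ of bits with at most $k$ distinct rows, called its *row types*. In each trial an adversary names a new entry, the learner predicts it, and its value is revealed. Goldman and Warmuth (1995) extended the model to *non-pure* relations, which may differ from such a matrix in $\alpha$ entries.

Both papers motivate the problem with an allergist. Rows are patients, columns are allergens, and a 1 means that the patient is highly allergic and should be given a weak test first. Wrongly predicting 1, a *false alarm*, costs the patient a second visit. Wrongly predicting 0, a *miss*, causes a bad reaction.

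The known bounds count these two events equally. Goldman and Warmuth obtain a nearly optimal total of $km+(n-k)\lg k+k\lg e$ mistakes with exponentially many weights, and $km+n\sqrt{3m\lg k}$ in polynomial time. Herbster, Pasteris and Pontil (2016) obtain $O(k(n+m)\log(n+m))$ in polynomial time, and Liu, Moridomi, Hatano and Takimoto (2020) remove the logarithm. All of these bounds allow every patient to have a bad reaction.

Some misses are unavoidable. Any entry could be the only 1 in the matrix, so a learner that never misses makes $nm$ false alarms on the zero matrix. Since any row could be of a rare type, one might expect a useful learner to need a number of misses that grows with $n$ or $m$.

Our first contribution is to show that it does not, and to find the tradeoff. With $b\le n$ misses,

$$O\left(\frac{k^2nm}{b}+kn\right)$$

false alarms suffice. For $m\ge k$ and $k^{C\lg\lg 2k}\le b\le n/16$, where $C$ is an absolute constant, this is optimal up to a constant factor. The exponent of $k$ marks a threshold. On large matrices $O(k^2)$ misses eliminate 99% of the $nm$ possible false alarms, while $k^{1.99}$ misses eliminate a fraction that tends to zero as $k$ grows.

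A second contribution is the tradeoff for non-pure relations. To hold the false alarms to $\epsilon nm$ on a large matrix, it suffices to make

$$\alpha+O\left(k\sqrt{\alpha/\epsilon}+k^2/\epsilon\right)$$

misses, and our lower bound extends to this case. Third, we treat larger budgets. For fixed non-integer $\rho>0$ and large $k$ and $n$, the optimal number of false alarms with $\rho n$ misses is $\Theta(k^{1/\lceil\rho\rceil}(km+n))$. Finally, we give a polynomial-time algorithm that makes $O(knm/b^{1/k})$ false alarms and needs only that $M$ have rank at most $k$.

Separate bounds on the two kinds of mistake were studied for general concept classes by Helmbold, Littlestone and Long (2000). Sayedi, Zadimoghaddam and Blum (2010) study the closely related tradeoff between mistakes and abstentions. They show that a finite class $\mathcal H$ can be learned with $b$ mistakes and $(b+1)|\mathcal H|^{1/(b+1)}$ abstentions. For binary relations this exceeds $nm$ unless $b+1\ge\max\{n,m\}/\lg(nm)$. Zhang and Chaudhuri (2016) characterize that tradeoff by a dimension defined through game trees. Hazan, Kalai, Kanade, Mohri and Sun (2023) study matrix completion with abstention, and bound the average error over the completed entries. To our knowledge the question we ask has not been considered for binary relations.

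The paper proceeds as follows. Section 2 gives definitions and two lemmas. In Section 3 we present our main algorithm, and in Section 4 we adapt it to non-pure relations. Section 5 contains the lower bounds. Section 6 treats budgets proportional to $n$, and Section 7 gives the polynomial-time algorithm. We end with open problems in Section 8.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and assume $k\ge2$. A *$(k,\alpha)$-relation* is an $n\times m$ binary matrix that differs in at most $\alpha$ entries from one with at most $k$ distinct rows. In the terminology of Goldman and Warmuth, its rows have a partition of size at most $k$ and noise at most $\alpha$.

For an integer $b\ge0$, let $F_{k,\alpha}(b)$ be the least $a$ such that some deterministic learner makes at most $b$ misses and at most $a$ false alarms on every $(k,\alpha)$-relation, in every order of presentation. We write $F_k$ for $F_{k,0}$.

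This function also governs learning with abstentions. Run one learner on $M$ and another on its complement. Answer 0 if the first predicts 0, otherwise answer 1 if the second predicts 0, and otherwise abstain. A wrong answer is a miss for one of the learners, and an abstention is a false alarm for one of them. So $2b$ mistakes and $2F_{k,\alpha}(b)$ abstentions suffice. Conversely, replacing each abstention by the prediction 1 shows that a learner limited to $b$ mistakes needs at least $F_{k,\alpha}(b)-b$ abstentions.

Two of our algorithms use weighted voting (Littlestone & Warmuth, 1994) with a low threshold. The parameters are $\theta,\lambda>0$ and $0<\eta\le1/2$. Each expert has a weight $w$ and casts a vote $x\in[0,1]$. Let $W$ be the total weight.

- The prediction is 1 if and only if $\sum wx\ge\theta W$.
- After a false alarm, each weight is multiplied by $1-\eta x$, which is at least $e^{-2\eta x}$.
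- After a miss, at most $\lambda\sum wx$ is added to the total weight. The two algorithms add it in different places.

Nothing changes after a correct prediction.

**LEMMA 1** *If the initial total weight is $W_0$, then after $\mu$ misses and $\phi$ false alarms,*

$$\ln W\le\ln W_0+\lambda\theta\mu-\eta\theta\phi.$$

**Proof:** At a miss $\sum wx<\theta W$, so $W$ is multiplied by at most $1+\lambda\theta$. At a false alarm $\sum wx\ge\theta W$, so $W$ is multiplied by at most $1-\eta\theta$. ■

When entry $(r,j)$ is to be predicted, we let $A$ denote the set of rows already known to have a 0 in column $j$. Likewise, $B$ denotes the set of columns already known to have a 0 in row $r$.

**LEMMA 2** *Consider a sequence of trials during which a set $X$ of rows and a set $Y$ of columns can only shrink. Call a trial live if its entry has value 0 and lies in $X\times Y$ at the start of the trial. Each live trial can be assigned to its column or to its row in such a way that $|A\cap X|\ge i-1$ at the $i$th trial assigned to any column, and $|B\cap Y|\ge i-1$ at the $i$th trial assigned to any row.*

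**Proof:** The *lifetime* of a row is the last trial at whose start it is in $X$, and similarly for a column. Assign a live trial $(r,j)$ to column $j$ if the lifetime of $j$ is at most that of $r$, and to row $r$ otherwise. The row of a trial assigned to $j$ has a known 0 in column $j$ from then on, and it stays in $X$ as long as $j$ stays in $Y$. It therefore belongs to $A\cap X$ at every later trial assigned to $j$. These rows are distinct because no entry is presented twice. The argument for trials assigned to a row is symmetric. ■

## 3. Algorithm One: Voting Over Sets of Misses

The ones of a pure relation form $k$ rectangles, one for each row type. Our algorithm makes no attempt to find the partition of the rows. Each expert guesses only that certain past misses lie in a common rectangle.

Let the $i$th miss occur at $(r_i,j_i)$, and let $A_i$ and $B_i$ be the sets $A$ and $B$ of that trial. For a set $I$ of misses, define

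$$X_I=[n]\setminus\bigcup_{i\in I}A_i,\qquad Y_I=[m]\setminus\bigcup_{i\in I}B_i .$$

Every all-one rectangle that contains the misses of $I$ lies inside $X_I\times Y_I$. Expert $I$ votes 0 outside this set. Inside it, the expert casts a large vote only if adding the current entry to $I$ would remove few rows and columns. The algorithm is shown in Figure 1.

Confining a large unknown set by a few of its members, each of which excludes many candidates, is the container idea of Kleitman and Winston (1982). Indexing experts by sets of past trials is also a known device (Ben-David, Pál & Shalev-Shwartz, 2009).

> **Learn-Rectangles**$(b,K)$, for $1\le b\le n$ and $K\ge1$
>
> Let $h=b/K$, $\ s=h/8$, $\ V=2nm/s+n+m$, $\ \eta=s/V$ and $\theta=1/(6K)$.
> Begin with the single expert $\emptyset$, of weight 1. In each trial:
>
> 1. Receive an entry $(r,j)$.
> 2. Expert $I$ votes $x_I=0$ if $(r,j)\notin X_I\times Y_I$, and otherwise votes
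> $$x_I=\exp\left(-s\,\frac{|A\cap X_I|}{n}-s\,\frac{|B\cap Y_I|}{m}\right).$$
> 3. Predict 1 if $\sum_I w_Ix_I\ge\theta\sum_I w_I$, and otherwise predict 0.
> 4. After a false alarm, multiply each $w_I$ by $1-\eta x_I$.
> 5. After the $i$th miss, for each existing expert $I$ with $x_I>0$ and $|I|<h$, create the expert $I\cup\{i\}$ with weight $e\,w_Ix_I$. The old experts keep their weights.

*Figure 1.* Our main algorithm. For pure relations we take $K=k$.

This is the scheme of Section 2 with $\lambda=e$. Note that $\eta\le1/8$, since $s\le n/8$.

### 3.1. The Analysis

We first show that the weight of an expert is exponential in its size, apart from a fixed loss. The low threshold keeps the total weight small, so no expert can reach size $h$. On the other hand, $b$ misses would put $h$ of them in one rectangle and so create such an expert. The two lemmas below hold for any sequence of distinct entries with arbitrary values.

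**LEMMA 3** *At all times, every existing expert $I$ satisfies $\ln w_I\ge|I|-h/2$.*

**Proof:** For each past trial, let $J$ be the set of members of $I$ that occurred before that trial. Then $w_I$ is the product of a factor $e\,x_J$ for each miss in $I$ and a factor $1-\eta x_J$ for each false alarm.

At a miss $i\in I$, the rows of $A_i\cap X_J$ leave $X_J$ and never return. These sets are therefore disjoint, and their sizes sum to at most $n$. Similarly the sizes of the sets $B_i\cap Y_J$ sum to at most $m$. Hence the factors of the first kind have product at least $e^{|I|-2s}$.

For the factors of the second kind, apply Lemma 2 to the shrinking sets $X_J$ and $Y_J$. Every false alarm with $x_J>0$ is live. The votes $x_J$ at the trials assigned to one column sum to at most

$$\sum_{i\ge0}e^{-si/n}\le1+n/s ,$$

and those at the trials assigned to one row sum to at most $1+m/s$. The total is at most $m(1+n/s)+n(1+m/s)=V$. So these factors have product at least $e^{-2\eta V}=e^{-2s}$. The lemma follows because $4s=h/2$. ■

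We say that misses $i<l$ *clash* if $r_l\in A_i$ or $j_l\in B_i$. A set of misses is *compatible* if no two of them clash.

**LEMMA 4** *Suppose that, if a $b$th miss occurs, then the first $b$ misses contain a compatible set of size at least $b/K$. Then Learn-Rectangles$(b,K)$ makes fewer than $b$ misses and at most*

$$768\,\frac{K^2nm}{b}+48K(n+m)$$

*false alarms. It uses at most $(eK)^{\lceil b/K\rceil}$ weights.*

**Proof:** As long as $\mu\le b$, Lemmas 1 and 3 show that every expert $I$ satisfies

$$|I|+\eta\theta\phi\le\frac h2+\frac{eh}{6}<h. \tag{1}$$

Suppose that a $b$th miss occurs, and take a compatible set $I$ of exactly $\lceil h\rceil$ misses. Each proper initial segment of $I$ has size less than $h$ and casts a positive vote at the next member of $I$. So Step 5 creates $I$, contradicting (1).

Thus there are fewer than $b$ misses, and (1) holds throughout. Taking $I=\emptyset$ gives $\phi<h/(\eta\theta)=48KV$, where $V=16Knm/b+n+m$. Finally, the number of experts is at most $\sum_{i\le\lceil h\rceil}\binom bi\le(eb/\lceil h\rceil)^{\lceil h\rceil}$. ■

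**THEOREM 1** *Let $1\le b\le n$. If the ones of $M$ are a union of $k$ rectangles, and in particular if $M$ has at most $k$ row types, then Learn-Rectangles$(b,k)$ makes fewer than $b$ misses and at most*

$$816\,\frac{k^2nm}{b}+48kn$$

*false alarms.*

**Proof:** Of any $b$ misses, at least $b/k$ lie in one rectangle. If misses $i<l$ both lie in it, then $M_{r_lj_i}=M_{r_ij_l}=1$, so they do not clash. Now apply Lemma 4, and note that $km\le k^2nm/b$. ■

## 4. An Extension: Non-Pure Relations

Noise can harm the algorithm in two ways. A spurious 1 can cause a miss that lies in no rectangle. A spurious 0 can make many misses in its row clash with many misses in its column. We limit the second effect by treating the row and the column of each miss as new from then on.

Let $\alpha<b\le\min\{n,m\}$, and for the rest of the paper put

$$K=\frac{kb}{b-\alpha}.$$

Give each row a distinct *name* in $[2n]$ and each column a distinct name in $[2m]$. Run Learn-Rectangles$(b,K)$ for a $2n\times2m$ matrix, presenting each entry under the current names of its row and column. After a miss, give its row and its column names that have not been used. There are enough names for $b$ misses.

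**LEMMA 5** *If this procedure makes $b$ misses on a $(k,\alpha)$-relation, then they contain a compatible set of size at least $b/K$.*

**Proof:** Let $M'$ have at most $k$ row types and differ from $M$ in at most $\alpha$ entries. Say that $\alpha_1$ of these entries are ones of $M$ and $\alpha_0$ are zeros of $M$. Discard the at most $\alpha_1$ misses at which $M'$ is 0. Group the others by the type of their row in $M'$.

Suppose that misses $i<l$ in one group clash. Then some entry with value 0 was presented under the names $(r_l,j_i)$ or $(r_i,j_l)$. The two rows have the same type, so this entry is 1 in $M'$. Different misses have different row names and different column names, so the entry determines the pair $\{i,l\}$. Hence there are at most $\alpha_0$ clashing pairs within the groups.

Discard one miss from each such pair. At least $b-\alpha$ misses remain, and each of the $k$ groups is now compatible. The largest has size at least $(b-\alpha)/k=b/K$. ■

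**THEOREM 2** *For $\alpha<b\le\min\{n,m\}$,*

$$F_{k,\alpha}(b)\le3264\,\frac{K^2nm}{b}=3264\,\frac{k^2\,b\,nm}{(b-\alpha)^2}.$$

**Proof:** Lemmas 4 and 5 give fewer than $b$ misses and at most $3072K^2nm/b+96K(n+m)$ false alarms. Both $n$ and $m$ are at most $nm/b$. ■

**COROLLARY 1** *Let $0<\epsilon\le1$, $D=3264k^2/\epsilon$ and $b=\alpha+\lceil D+\sqrt{\alpha D}\,\rceil$. For all $n,m\ge b$, the $(k,\alpha)$-relations can be learned with fewer than $b$ misses and at most $\epsilon nm$ false alarms.*

**Proof:** With $y=b-\alpha$ we have $y^2\ge yD+y\sqrt{\alpha D}\ge yD+\alpha D=bD$. Apply Theorem 2. ■

For a pure relation this learner uses $k^{O(k/\epsilon)}$ weights, however large the matrix is. The first algorithm of Goldman and Warmuth uses a weight for each partition of the rows.

## 5. Lower Bounds From Induced Matchings

All of our adversaries answer each prediction with its opposite. They present only some of the entries, and we must then exhibit a legal target that agrees with their answers. A deterministic learner behaves on that target exactly as it did against the adversary.

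The first bound holds even when the possible row types are known. It is the egg-dropping tradeoff of Sayedi, Zadimoghaddam and Blum (2010), played once in each row.

**LEMMA 6** *If $t$ and $d$ are positive integers with $(d+1)^t\le k$ and $td\le m$, then $F_k(b)\ge d(n-b/t)$.*

**Proof:** Fix $t$ disjoint blocks of $d$ columns. In each row, present the entries of the first block until a miss occurs, then those of the second block, and so on. Leave the row if a block ends without a miss. Set all unpresented entries to 0. Each row has at most one 1 in each block, so there are at most $(d+1)^t$ row types. At most $b/t$ rows have $t$ misses, and every other row has at least $d$ false alarms. ■

For the term $K^2nm/b$, the adversary must place the misses of one row type so that no revealed 0 lies in the rectangle that they span. A matching in a bipartite graph is *induced* if, whenever $(u,v)$ and $(u',v')$ are distinct edges of it, $(u,v')$ is not an edge of the graph. We call a bipartite graph with equal sides *$q$-decomposable* if its edges can be partitioned into at most $q$ induced matchings. Such graphs originate with Ruzsa and Szemerédi (1978). They have been used for lower bounds in other models, for example by Goel, Kapralov and Khanna (2012).

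For $b>\alpha$, put

$$q=\left\lfloor\frac{(k-1)(b+1)}{b+1-\alpha}\right\rfloor .$$

The quantity being rounded is at least $k-1$ and lies between $K/4$ and $K$. Hence $q\ge k-1$ and $K/8\le q\le K$.

**LEMMA 7** *Let $H$ be a $q$-decomposable graph with $N$ vertices on each side, $E\ge b$ edges, and maximum degree $\Delta\le n/N$. Then*

$$F_{k,\alpha}(b)\ge(E-b)\left(\lfloor n/N\rfloor-\Delta\right)\lfloor m/N\rfloor .$$

**Proof:** Give the left vertices $u$ disjoint sets $P_u$ of $\lfloor n/N\rfloor$ rows. Give the right vertices $v$ disjoint sets $Q_v$ of $\lfloor m/N\rfloor$ columns. The adversary takes the edges $(u,v)$ in turn. It presents those entries of $P_u\times Q_v$ whose row has not yet had a miss, and it moves to the next edge as soon as a miss occurs. It stops altogether if there have been $b+1$ misses. Thus each edge and each row has at most one miss.

Select the $k-1$ matchings with the most misses, adding empty matchings if necessary. For the $i$th of these, let $R_i$ and $C_i$ be the sets of rows and columns of its misses. Let $M'$ be 1 exactly on the rectangles $R_i\times C_i$. The sets $R_i$ are disjoint, so $M'$ has at most $k$ row types. Obtain $M$ from $M'$ by placing a 1 at each remaining miss. The number of these is at most $(b+1)(1-(k-1)/q)\le\alpha$, so $M$ is a $(k,\alpha)$-relation.

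We check that no entry $(r,j)\in R_i\times C_i$ was given the value 0. Let $r$ be the row of the miss on edge $(u,v)$, and let $j$ be the column of the miss on edge $(u',v')$, where both edges are in the $i$th matching. If the edges are equal, then $(r,j)$ is that miss. Otherwise $(u,v')$ is not an edge, and $(r,j)$ was never presented.

So $M$ agrees with all the answers. A learner limited to $b$ misses is therefore taken through every edge, and at least $E-b$ edges have no miss. On each of these, every column of $Q_v$ is presented in at least $\lfloor n/N\rfloor-\Delta$ rows, and all these trials are false alarms. ■

We use two known constructions. The Appendix proves them in the forms that we need.

**LEMMA 8** *(after Fischer, Lehman, Newman, Raskhodnikova, Rubinfeld & Samorodnitsky, 2002) There is a constant $C\ge2$ such that the following holds with $\tau(x)=x^{C\lg\lg2x}$. For every $x\ge2$ and every positive integer $d\le x$, there is a $d$-regular, $4d$-decomposable graph with at most $\tau(x)$ edges.*

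**LEMMA 9** *(after Alon, Moitra & Sudakov, 2012) For every $q\ge1$ there is a $q$-decomposable graph with $N\le q$ vertices on each side and at least $3N^2/4$ edges. As $q\to\infty$, we have $N=q^{1-o(1)}$ and the number of edges is $(1-o(1))N^2$.*

**THEOREM 3** *Let $\alpha<b\le n/16$. Suppose that $m\ge8b$, or else that $\alpha=0$ and $m\ge k$. Then*

$$F_{k,\alpha}(b)=\Omega\left(nm\cdot\min\left\{1,\frac{K^{2-o(1)}}{b}\right\}\right),$$

*where the $o(1)$ tends to zero as $K\to\infty$. If $b\ge\tau(K)$, then $F_{k,\alpha}(b)=\Omega(K^2nm/b)$. The implied constants are absolute.*

**Proof:** Suppose that $H_0$ is $q$-decomposable and has at most $2b$ edges, average degree $d\ge1/2$, and maximum degree $\Delta\le2d$. We claim that

$$F_{k,\alpha}(b)\ge\frac{d^2nm}{64b}. \tag{2}$$

Let $H$ consist of enough disjoint copies of $H_0$ that $2b\le E\le4b$. Merging corresponding matchings shows that $H$ is $q$-decomposable. We have $N=E/d$ and $\Delta N\le2E\le n/2$. Hence $\lfloor n/N\rfloor\ge2\Delta$, and so $\lfloor n/N\rfloor-\Delta\ge n/(4N)$.

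If $m\ge4b/d$, then $m\ge N$, and Lemma 7 gives

$$F_{k,\alpha}(b)\ge\frac E2\cdot\frac n{4N}\cdot\frac m{2N}=\frac{d^2nm}{16E}\ge\frac{d^2nm}{64b}.$$

If $m<4b/d$, then $m<8b$, so $\alpha=0$ and $d\le q=k-1$. The right side of (2) is then less than $(k-1)n/16$, and Lemma 6 with $t=1$ gives $F_k(b)\ge(k-1)(n-b)$. This proves (2).

For the first assertion, take the graph of Lemma 9, with $N_1$ vertices on each side, and put $N_0=\min\{N_1,\lfloor\sqrt{2b}\rfloor\}$. By averaging, it has an induced subgraph $H_0$ with $N_0$ vertices on each side and average degree at least $3N_0/4$. This subgraph is $q$-decomposable and has maximum degree at most $N_0$, so (2) applies.

For the second assertion, use Lemma 8 with $x=K$ and $d=\lfloor q/4\rfloor$ if $q\ge4$, and use a single edge otherwise. In both cases $d\ge q/8\ge K/64$. ■

Theorems 1, 2 and 3 together give our main result.

**COROLLARY 2** *If $m\ge k$ and $\tau(k)\le b\le n/16$, then*

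$$F_k(b)=\Theta\left(\frac{k^2nm}{b}+kn\right).$$

*If $b>\alpha$ and $\tau(K)\le b\le\min\{n,m\}/16$, then*

$$F_{k,\alpha}(b)=\Theta\left(\frac{k^2\,b\,nm}{(b-\alpha)^2}\right).$$

*For $b>\alpha$ without the conditions involving $\tau$, the same expressions, truncated at $nm$, are correct within factors $k^{o(1)}$ and $K^{o(1)}$ respectively.*

Here the lower bound $\Omega(kn)$ is Lemma 6 with $t=1$.

To obtain the threshold stated in the Introduction, fix $\gamma>0$, let $b\le k^{2-\gamma}$, and apply Lemma 7 directly to the graph of Lemma 9. Then $b=o(N^2)$ and $\Delta N\le k^2$. So $F_k(b)=(1-o(1))nm$ when $k$, $n/k^2$ and $m/k$ all tend to infinity.

## 6. Algorithm Two: Several Misses Per Row

At $b=n/16$ the optimal number of false alarms is of order $k(km+n)$. We now show that it stays there until $b$ approaches $n$, and that it drops by a power of $k$ at each multiple of $n$.

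**THEOREM 4** *Fix a non-integer $\rho>0$, and let $t=\lceil\rho\rceil$ and $b=\lfloor\rho n\rfloor$. For $k\ge8^t$, $m\ge k$ and $n\ge k\tau(k)$,*

$$F_k(b)=\Theta\left(k^{1/t}(km+n)\right),$$

*where the implied constants depend only on $\rho$.*

**Proof of the upper bound:** Put $\gamma=\rho-(t-1)$ and

$$p=\frac{\gamma}{4k},\qquad\lambda=e\,p^{-1/t},\qquad\theta=\frac{\gamma}{4tk\lambda},\qquad\eta=\min\left\{\frac12,\frac{\gamma n}{8km}\right\}.$$

We use the scheme of Section 2 with one expert for each set $S$ of rows. Its initial weight is $p^{|S|}$, so $\ln W_0\le pn$. On entry $(r,j)$, expert $S$ votes 1 if $r\in S$ and $A\cap S=\emptyset$, and otherwise votes 0. After a miss, the weight of each expert that voted 1 is multiplied by $\lambda$. As long as $\mu\le tn$, Lemma 1 gives

$$\ln W\le\frac{\gamma n}{2k}-\eta\theta\phi. \tag{3}$$

Suppose that the number of misses reaches $b+1$, and note that $\rho n<b+1\le tn$. Let $\mu_r$ be the number of misses in row $r$ at that time. The rows with $\mu_r\ge t$ account for more than $\gamma n$ misses. So there is a set $S$ of such rows, all of one type, with $\sum_{r\in S}\mu_r>\gamma n/k$.

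Expert $S$ voted 1 at every miss in its rows, because these rows are identical. It voted 1 at no more than one false alarm in each column, because afterwards one of its rows has a known 0 there. Therefore

$$\ln w_S\ge\sum_{r\in S}(\ln p+\mu_r\ln\lambda)-2\eta m\ge\sum_{r\in S}\mu_r-\frac{\gamma n}{4k}>\frac{3\gamma n}{4k}.$$

This contradicts (3), so there are at most $b$ misses. The empty set always has weight 1, and so (3) also gives

$$\phi\le\frac{\gamma n}{2k\eta\theta}=\max\left\{4t\lambda n,\ \frac{16t\lambda km}{\gamma}\right\}.$$

Since $\lambda=e(4k/\gamma)^{1/t}$, this is the claimed bound. ■

**Proof of the lower bound:** Let $d$ be the largest even integer with $(4d)^t\le k$, so that $d\ge k^{1/t}/8$. Lemma 6 gives $F_k(b)\ge dn(1-\rho/t)$. It remains to prove that $F_k(b)=\Omega(dkm)$.

Put $g=(d/2)^t$, so that $g\le k$ and $g=\Omega(k)$. Since $n/g\ge\tau(k)$, disjoint copies of the graph of Lemma 8 give a $d$-regular, $4d$-decomposable graph with $N$ vertices on each side, where $n/g\le N\le2n/g$. If $m<tN$, then $km=O(n)$ and we are done. Otherwise, partition the rows into sets $P_u$ of size at most $g$, one for each left vertex $u$. For each $l\in[t]$ and each right vertex $v$, choose a set $Q_{l,v}$ of $\lfloor m/(tN)\rfloor$ columns, with all these sets disjoint.

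For each $u$ form the $d$-ary tree whose nodes are the sequences of at most $t$ edges at $u$, with repetitions allowed. The rows of $P_u$ will be assigned to distinct leaves. A leaf is *closed* once a row has been assigned to it, and an internal node is closed if at least $d/2$ of its children are closed. All other nodes are *open*. Closing the root takes at least $g$ closed leaves, so the root is open while any row of $P_u$ is unassigned.

The adversary treats the rows one at a time. A row $r\in P_u$ starts at the root. Suppose it is at an open node of depth $l-1<t$. For each edge $(u,v)$ that leads to an open child, the adversary presents the entries $(r,j)$ with $j\in Q_{l,v}$. At the first miss it breaks off, and the row moves to the corresponding child. If there is no miss, the row stops. When the row stops or reaches depth $t$, it is assigned to an open leaf at or below its current node. One is found by descending through open children.

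Define the type of a row to be the sequence of matchings that contain the $t$ edges of its leaf. There are at most $(4d)^t\le k$ types. Different edges at $u$ lie in different matchings, so the rows of $P_u$ have different types. Let $M_{rj}=1$ if and only if some row with the type of $r$ had a miss in column $j$.

To see that $M$ agrees with the answers, suppose that $r\in P_u$ had a miss in column $j\in Q_{l,v}$, and that another row $r'\in P_{u'}$ has the same type. Then $u'\ne u$, and the matching that contains $(u,v)$ also has an edge at $u'$. So $(u',v)$ is not an edge, and $(r',j)$ was never presented.

The learner therefore makes at most $b$ misses, and at least $n(1-\rho/t)$ rows stop before depth $t$. Each of them has at least

$$\frac d2\cdot\frac{m}{2tN}\ge\frac{dgm}{8tn}$$

false alarms. The total is $\Omega(dkm)$. ■

One consequence is that minimizing the total number of mistakes conflicts with limiting the misses. Fix any $\rho$, and consider a learner that makes $O(km+n\lg k)$ mistakes in all. For large $k$, with $m$ and $n$ as in Theorem 4, it can be forced to make more than $\rho n$ misses.

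## 7. Algorithm Three: Learning in Polynomial Time

The number of weights used by Learn-Rectangles is exponential in $b/k$. Our last algorithm uses no weights. It maintains a tree in which each node has an *initial block* $X\times Y$ and a *current block* $X'\times Y'\subseteq X\times Y$. The two are equal when the node is created. The current blocks always partition the matrix.

> **Split-Relation**$(k,z)$, for an integer $z\ge1$
>
> Begin with a root, at depth 0, whose block is the whole matrix. In each trial:
>
> 1. Receive $(r,j)$ and find the node whose current block contains it.
> 2. Predict 0 if the node has depth $k$, or if $|A\cap X'|\ge|X|/z$, or if $|B\cap Y'|\ge|Y|/z$. Otherwise predict 1.
> 3. After a miss with $|A\cap X'|\ge|X|/z$, create a child with block $(A\cap X')\times Y'$ and remove $A$ from $X'$.
> 4. After any other miss, create a child with block $X'\times(B\cap Y')$ and remove $B$ from $Y'$.

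*Figure 2.* A polynomial-time algorithm for matrices of rank at most $k$.

**THEOREM 5** *Let $M$ have rank at most $k$ over some field, as it does if it has at most $k$ row types. Let $2^{k+1}\le b\le\min\{n,m\}$ and $z=\lfloor(b/2)^{1/k}/2\rfloor$. Then Split-Relation$(k,z)$ runs in time polynomial in $n$ and $m$, and it makes at most $b$ misses and at most $24knm/b^{1/k}$ false alarms.*

**Proof:** In Step 3, every row of the child's block is 0 in column $j$, while $M_{rj}=1$. So row $r$, restricted to $Y'$, is outside their span, and the child's block has smaller rank than its parent's initial block. Step 4 is symmetric. Blocks at depth $k$ are therefore zero, and no mistakes occur in them.

Each node performs Step 3 at most $z$ times and Step 4 at most $z$ times. Hence there are at most $(2z)^i$ nodes at depth $i$. Every miss creates a node, so the number of misses is at most $\sum_{i=1}^k(2z)^i\le2(2z)^k\le b$. The bound on the running time follows.

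Now apply Lemma 2 to the current block of one node. Every false alarm at the node is live and has $|A\cap X'|<|X|/z$ and $|B\cap Y'|<|Y|/z$. So at most $|X|/z+1$ of them are assigned to each column, and at most $|Y|/z+1$ to each row. The node thus makes at most $2|X||Y|/z+n+m$ false alarms. Initial blocks at the same depth are disjoint, so the total is at most

$$\frac{2knm}{z}+2(2z)^{k-1}(n+m)\le\frac{2knm}{z}+\frac{b(n+m)}{2z}\le\frac{3knm}{z}.$$

Finally, $z\ge b^{1/k}/8$. ■

## 8. Concluding Remarks

We have shown that a learner of binary relations can confine its costly mistakes to a number that does not grow with the matrix, and still predict all but a small fraction of the entries correctly. The number required is essentially quadratic in the number of row types.

Our bounds leave a factor $k^{o(1)}$ open when $b<\tau(k)$. By Inequality (2), smaller graphs with the properties in Lemma 8 would narrow this range. We also have not described the transitions at $b=n,2n,\dots$, or the non-pure case for $b>\min\{n,m\}$.

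The largest gap concerns computation. For $\epsilon nm$ false alarms, our optimal algorithm makes $O(k^2/\epsilon)$ misses, while our bound for the polynomial-time algorithm is $O(k/\epsilon)^k$. Can a polynomial-time learner make a number of misses polynomial in $k$ and $1/\epsilon$? For matrices of rank $k$ we do not know whether this is possible even with unlimited computation.

## Appendix

We prove Lemmas 8 and 9. The constructions are adapted from the papers cited with those lemmas.

**Proof of Lemma 8:** Let $w$ be the least even integer with $w\ge8\ln x$. By Hoeffding's inequality, a string in $[4]^w$ agrees in more than $w/2$ places with at most a fraction $e^{-w/8}\le1/d$ of all such strings. So we can greedily choose $d$ strings, any two of which agree in at most $w/2$ places. Replacing each symbol by a unit vector of length four gives $d$ vectors in $\{0,1\}^{4w}$. They satisfy $v\cdot v=w$, and $0\le v\cdot v'\le w/2$ for $v\ne v'$.

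Let both sides of the graph be $\mathbb Z_{2w}^{4w}$, and join $y$ on the left to $y+v$ on the right for each chosen $v$. The graph is $d$-regular and has $d(2w)^{4w}=x^{O(\lg\lg2x)}$ edges. Split $\mathbb Z_{2w}$ into four intervals of $w/2$ consecutive residues. Classify the edge $(y,y+v)$ by $v$ and by the interval that contains $y\cdot v$. This gives $4d$ matchings.

Suppose that $(y,y+v)$ and $(y',y'+v)$ are distinct edges of one class, and that $(y,y'+v)$ is an edge. Then $y'+v=y+v'$ for some $v'\ne v$. Modulo $2w$ we obtain

$$y\cdot v-y'\cdot v\equiv w-v\cdot v'\in[w/2,\,w].$$

But the difference of two residues in one interval lies in $(-w/2,w/2)$, and these two ranges are disjoint modulo $2w$. So each class is induced. ■

**Proof of Lemma 9:** For $q<28$ take a single edge. Otherwise let $\ell$ be the largest integer with $(28\ell^{1/5})^\ell\le q$, and put $c=\lfloor\ell^{1/5}\rfloor$. Let both sides be $[c]^\ell$, so that $N=c^\ell\le q$. The maximality of $\ell$ gives $q\le2^{O(\ell)}N$, and $\ell=O(\lg q/\lg\lg q)$. Hence $N=q^{1-o(1)}$.

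Let $\sigma$ be the mean of $\|x-y\|^2$ for independent uniform $x,y\in[c]^\ell$. Join $x$ to $y$ if $\left|\|x-y\|^2-\sigma\right|\le\ell$. The variance of $\|x-y\|^2$ is at most $\ell c^4/4$. By Chebyshev's inequality, the fraction of pairs that are not joined is at most $c^4/(4\ell)\le\ell^{-1/5}/4$.

Classify the edges $(x,y)$ by $x+y$. There are at most $(2c)^\ell$ classes, and each is a matching. For two edges $(x,y)$ and $(x',y')$ of one class, we have $x-y'=x'-y$, and the parallelogram law gives

$$\|x-y'\|^2+\|x-x'\|^2=\tfrac12\left(\|x-y\|^2+\|x'-y'\|^2\right)\le\sigma+\ell .$$

So if $(x,y')$ or $(x',y)$ is an edge, then $\|x-x'\|^2\le2\ell$. The number of integer vectors of squared length at most $2\ell$ is at most

$$e^{2\ell}\Big(\sum_{i\in\mathbb Z}e^{-i^2}\Big)^{\ell}<14^\ell .$$

Thus each edge is linked in this way to fewer than $14^\ell$ others in its class. Greedy coloring splits each class into at most $14^\ell$ induced matchings, for a total of at most $(28c)^\ell\le q$. ■
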